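\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bw}{\mathbf w}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cE}{\mathcal E}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{Nonlinear SGD without Assuming Symmetry: Best-of-Both-Worlds Online Rates and the Exact Price of Exponential Tails}
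\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high-probability theory of SGD under heavy-tailed noise has two branches. If the noise is symmetric, the squared gradient norm decays at the rate $\tO(T^{-1/2})$ and no moments are needed. If it is unbiased with a bounded moment of order $p\in(1,2]$, the optimal rate is $T^{-2(p-1)/(3p-2)}$. Existing methods are built for one branch or the other. We determine when a single online method can have both guarantees. At any prescribed confidence level it can. We give a method that knows neither $p$ nor whether the noise is symmetric, and attains both rates, up to logarithmic factors, on average over all its queries. More generally, it matches the best bias-variance trade-off of clipping for state-dependent noise, with no dependence on the dimension. The answer changes if, as in the symmetric theory, exponential tails are required at all confidence levels at once. Among rates no faster than the two above, a rate $T^{-\zeta}$ of this kind under symmetry is compatible with a rate $T^{-\zeta'}$ under a $p$-th moment bound if and only if $\zeta+\frac{2-p}{2(p-1)}\zeta'\le1$. The two best rates therefore coexist exactly when $p\ge6/5$. The same inequality governs strongly convex costs, where the two best rates are incompatible for every $p<2$.
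\end{abstract}

\section{Introduction}

We consider the problem of minimizing a smooth cost $f:\R^d\to\R$ from noisy gradients. At time $t$ a method selects a model $\bx^{(t)}$ and observes $\nabla f(\bx^{(t)})+\bz^{(t)}$. In the online setting every selected model counts, and the standard measure of performance for non-convex costs is $R_T/T$, where
\begin{equation}\label{eq:regret}
R_T\triangleq\sum_{t=1}^T\|\nabla f(\bx^{(t)})\|^2 .
\end{equation}
We call $R_T$ the \emph{regret}. When the noise is heavy-tailed, the observed gradient is usually passed through a nonlinearity, such as clipping, and the analysis rests on one of two conditions:
\begin{align}
&\bz\text{ and }-\bz\text{ have the same law},\tag{SYM}\label{eq:sym}\\
&\E\bz=0\text{ and }\E\|\bz\|^p\le\sigma_p^p,\text{ for some }p\in(1,2].\tag{BM}\label{eq:bm}
\end{align}
\citet{armacki24} showed that under \eqref{eq:sym} a large class of bounded nonlinearities converges with exponential tails, at a rate whose exponent does not depend on how heavy the noise is. They also pointed out that neither condition is weaker than the other.

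The two conditions call for different methods. A constant clipping threshold is fast under \eqref{eq:sym}, but it is biased under \eqref{eq:bm} and can stall away from stationarity \citep{chen20,koloskova23}. The growing threshold prescribed for \eqref{eq:bm} removes the bias, but lets in so much noise that the benefit of symmetry is lost. The user has to choose, and exact symmetry cannot be verified from data. This paper asks \emph{whether symmetry can be exploited without being assumed, and at what price}.

Alternating between the two methods does not answer the question, because the regret is then dictated by the worse one. Nor can the regret be observed. The skewness that matters under \eqref{eq:bm} can sit in events of probability $T^{-p/(3p-2)}$, whereas the fast method spends about $\sqrt T$ queries per gradient step. It can thus wander through points with large gradients while almost every batch looks perfectly symmetric.

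\begin{table}[t]
\centering\small
\caption{Rate exponents, up to logarithms, for the squared gradient norm (non-convex) and the squared distance to the minimizer (strongly convex). A star marks exponential tails at all confidence levels simultaneously. Each row of this paper refers to one method, which is not told the noise type or $p$. By Theorem~\ref{thm:region}, the last entry in our starred rows cannot be increased by giving up the choice of method while the starred entry is kept, whenever the second term of the minimum is the smaller one.}
\label{tab}
\begin{tabular}{llcc}
\toprule
Cost & Work & Under \eqref{eq:sym} & Under \eqref{eq:bm}\\
\midrule
Non-convex & \citet{nguyen23} & -- & $\frac{2(p-1)}{3p-2}$\\
& \citet{armacki24} & $1/4^{\,*}$ & --\\
& \citet{armacki25} & $1/2^{\,*}$ & --\\
& This paper, Corollary~\ref{cor} & $1/2$ & $\frac{2(p-1)}{3p-2}$\\
& This paper, Theorem~\ref{thm:region} & $1/2^{\,*}$ & $\min\big\{\frac{2(p-1)}{3p-2},\frac{p-1}{2-p}\big\}$\\
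\midrule
Strongly convex & \citet{sadiev23} & -- & $\frac{2(p-1)}{p}$\\
& This paper, Theorem~\ref{thm:sc} & $1$ & $\frac{2(p-1)}{p}$\\
& This paper, Theorem~\ref{thm:region} & $\zeta^{\,*}$ & $\min\big\{\frac{2(p-1)}{p},\frac{2(1-\zeta)(p-1)}{2-p}\big\}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Literature Review.}
Nonlinear recursions under symmetric noise go back to \citet{polyak79}. They were analyzed for clipping by \citet{chen20}, and in a unified way by \citet{jakovetic23} and \citet{armacki24}. \citet{armacki25} improved the non-convex high-probability rate from $\tO(T^{-1/4})$ to $\tO(T^{-1/2})$ and allowed state-dependent noise. They also treat non-symmetric noise by symmetrization. This requires identically distributed noise, and either an exact reference gradient or a complexity above the optimal one for \eqref{eq:bm}. Median and medoid estimators are used by \citet{puchkin24} and \citet{vukovic26}.

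Under \eqref{eq:bm}, \citet{zhang20} identified the optimal rates, with a non-convex lower bound for zero-respecting methods. High-probability versions are due to \citet{nguyen23} and \citet{sadiev23}, whose tuning uses $p$. Normalized methods converge without knowing $p$, with guarantees that are slower than the optimal one \citep{hubler25,liu25}. Adaptation to unknown moment orders has recently been studied for variance-reduced methods \citep{avr27}. We know of no earlier method that attains the rates of both branches, and no earlier lower bound that relates them. Table~\ref{tab} gives a comparison.

Several of our tools are classical. The gradient estimator combines the location estimates of \citet{huber64} with the selection rule of \citet{lepski90}, and uses self-normalization under symmetry as in \citet{efron69}. Randomly doubled batches come from multilevel Monte Carlo \citep{blanchet15,dorfman22}, where they reduce the bias of the update. We use them only to monitor the regret. Increasing the batch size after a failed test appears in \citet{byrd12}. Our lower bound is a change of measure in the spirit of \citet{brown96}. Related arguments for mean estimation are in \citet{devroye16} and \citet{dang23}. The former also shows that one confidence level can be easier to achieve than all of them at once.

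\paragraph{Contributions.}
\begin{enumerate}
\item We give an online method that attains, at a prescribed confidence and up to logarithms, the rate $T^{-1/2}$ under \eqref{eq:sym} and the optimal rate under \eqref{eq:bm} for every $p$. Both follow from one dimension-free bound (Theorem~\ref{thm:main}), which also covers noise satisfying neither condition.
\item The main step is a black-box reduction (Lemma~\ref{lm:audit}). Randomized audits turn any gradient estimator of \emph{unknown} accuracy into an online method that performs as if its accuracy were known.
\item We determine the price of exponential tails. For non-convex and for strongly convex costs, one linear inequality separates the attainable pairs of exponents from the unattainable ones (Theorem~\ref{thm:region}). The lower bound holds for all methods. For each symmetric exponent, one method reaches the boundary for all $p$ at once.
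\end{enumerate}

\paragraph{Paper Organization.}
Section~\ref{sec:framework} describes the method, Section~\ref{sec:theory} states the guarantees and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\paragraph{Notation.}
Vectors are bold and $\|\cdot\|$ is the Euclidean norm. Clipping at level $\tau$ is $\Psi_\tau(\bx)=\min\{1,\tau/\|\bx\|\}\bx$, the projection onto the ball of radius $\tau$. The letter $C$ denotes a universal constant, whose value may change between occurrences. The notation $\tO$ hides powers of $\log(T/\beta)$ and problem constants. We use $1/\infty=0$.

\section{Proposed Framework}\label{sec:framework}

The inputs are a horizon $T\ge3$, a failure probability $\beta\in(0,1)$, an initial model $\bx^{(1)}$, and three upper bounds: $L$ on the smoothness, $D>0$ on $L(f(\bx^{(1)})-\inf f)$, and $\sigma>0$ on the $0.9$-quantile of $\|\bz\|$. There is one design parameter, the \emph{variance cap} $W\in[100\sigma^2,\infty]$. It controls the tails under symmetry, and $W=\infty$ is the choice to make if only the confidence level $1-\beta$ matters. Set
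\begin{equation}\label{eq:param}
u=4\log(T/\beta),\qquad n_0=\lceil\max\{50u,\,1250DT/W\}\rceil,\qquad G=5\sqrt{DT/n_0}.
\end{equation}

Algorithm~\ref{alg:est} estimates the gradient from a batch. It computes clipped location estimates along a ladder of thresholds and discards the thresholds whose empirical second moment exceeds $W$. It then keeps the lowest threshold that no higher one contradicts. The equation in line 2 characterizes the minimizers of a coercive convex Huber loss, so it has a solution, and we take the one of least norm.

\begin{algorithm}[t]
\caption{Adaptive nonlinearity $\Est(\bx,m)$}\label{alg:est}
\begin{algorithmic}[1]
\STATE Query the oracle $m$ times at $\bx$ and receive $\bg_1,\dots,\bg_m$;
\STATE For $k=0,\dots,\lceil\log_2m\rceil$, set $\tau_k=2^{k+2}\sigma$ and let $\by_k$ solve $\sum_i\Psi_{\tau_k}(\bg_i-\by_k)=0$;
\STATE Set $\omega_k=2\sigma+\big(\frac1m\sum_i\|\Psi_{\tau_k}(\bg_i-\by_0)\|^2\big)^{1/2}$ and $\rho_k=3\omega_k\sqrt{u/m}+5u\tau_k/m$;
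\STATE Let $K$ be the largest $k$ with $\omega_k^2\le W$ (it exists, as $\omega_0\le6\sigma$);
\STATE Let $\hat k$ be the smallest $k\le K$ such that $\|\by_k-\by_l\|\le4\rho_l$ for all $k\le l\le K$;
\STATE Project $\by_{\hat k}$ onto the ball of radius $2\sigma$ around $\by_0$, apply $\Psi_G$ and return the result.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} runs mini-batch gradient descent in \emph{stages}, with a base batch size $n$ that doubles from one stage to the next. Each \emph{visit} to a point begins with a \emph{base batch}, which determines the step. It may continue with \emph{audit batches} of sizes $2n,4n,\dots$, each of which requires one more head from a fair coin. A counter $S$ records the sizes of the steps and the disagreements between successive estimates. When $S$ is larger than accurate estimates would allow, the stage is abandoned. If $n_0>T$, the method simply makes all its queries at $\bx^{(1)}$.

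\begin{algorithm}[t]
\caption{Audited nonlinear SGD (halted after $T$ queries)}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$n=n_0,2n_0,4n_0,\dots$}
\STATE $\bx\gets\bx^{(1)}$, \ $S\gets0$, \ $\kappa\gets\min\{nD,W\}$;
\WHILE{$S\le12nD$}
\STATE $N\gets n$, \ $\bh_n\gets\Est(\bx,n)$, \ $S\gets S+n\|\bh_n\|^2$;
\WHILE{$S\le12nD$, $N\|\bh_N\|^2\le\kappa$, $2N\le T$ and a fresh fair coin shows heads}
\STATE $N\gets2N$, \ $\bh_N\gets\Est(\bx,N)$, \ $S\gets S+N\|\bh_N-\bh_{N/2}\|^2$;
\ENDWHILE
\STATE If $S\le12nD$, update $\bx\gets\bx-\bh_n/L$;
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

An audit of size $N$ has probability at most $n/N$. Each audit size therefore costs, on average, no more than the base batches, and its disagreement enters $S$ with the matching importance weight. At a fixed confidence level, the analysis uses only the following property of the estimator.

\begin{assump}\label{as:est}
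There are $\epsilon\ge0$ and $V>0$, not known to the method, such that for every $\bx$ with $\|\nabla f(\bx)\|\le G$ and every $m\ge n_0$, with probability at least $1-me^{-u}$,
\[
\|\Est(\bx,m)-\nabla f(\bx)\|^2\le\epsilon^2+V/m .
\]
\end{assump}

\section{Theoretical Guarantees}\label{sec:theory}

Subsection~\ref{sub:prelim} introduces the assumptions, Subsection~\ref{sub:main} gives the upper bounds and Subsection~\ref{sub:price} determines the price of exponential tails.

\subsection{Preliminaries}\label{sub:prelim}

\begin{assump}\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz and $L(f(\bx^{(1)})-\inf f)\le D$.
\end{assump}

\begin{assump}\label{as:noise}
Given the past, the noise of a query at $\bx$ has a law $P_\bx$ that depends only on $\bx$, and $P_\bx(\|\bz\|>\sigma)\le1/10$.
\end{assump}

We say that \eqref{eq:sym} or \eqref{eq:bm} holds if it holds for every $P_\bx$. In \eqref{eq:bm} we take $\sigma_p\ge\sigma$, enlarging it if needed. Assumption~\ref{as:noise} only fixes a scale. It asks for no density and no moments. The next definition measures how much noise must be let through before clipping becomes nearly unbiased.

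\begin{definition}
Let $b\ge0$ and $v\ge\sigma^2$. The noise is \emph{$(b,v)$-balanced} if for every $\bx$ there is a $\tau>0$ such that, for $\bz\sim P_\bx$,
\[
\E\|\Psi_\tau(\bz)\|^2\le v\qquad\text{and}\qquad\|\E\Psi_r(\bz)\|\le b\ \text{ for all }r\ge\tau .
\]
\end{definition}

\begin{example}\label{ex:sym}
Symmetric noise is $(0,\sigma^2)$-balanced, with $\tau=\sigma$.
\end{example}

\begin{example}\label{ex:bm}
Under \eqref{eq:bm}, the noise is $(\sigma_p^p\tau^{1-p},\sigma_p^p\tau^{2-p})$-balanced for every $\tau\ge\sigma_p$. Indeed, $\|\Psi_\tau(\bz)\|^2\le\tau^{2-p}\|\bz\|^p$ and $\|\bz-\Psi_r(\bz)\|\le r^{1-p}\|\bz\|^p$.
\end{example}

Algorithm~\ref{alg:est} attains every such trade-off that the cap allows, and under symmetry it is sub-Gaussian at scale $W$.

\begin{lemma}\label{lm:est}
Let Assumption~\ref{as:noise} hold, let $u\ge1$, $m\ge50u$, $W\ge100\sigma^2$, and let $G$ be any number with $\|\nabla f(\bx)\|\le G$. The error $\delta=\|\Est(\bx,m)-\nabla f(\bx)\|$ of Algorithm~\ref{alg:est} satisfies the following.
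\begin{enumerate}
\item If the noise is $(b,v)$-balanced with $v\le W/100$, then $\delta^2\le C(b^2+uv/m)$ with probability at least $1-me^{-u}$.
\item Under \eqref{eq:sym}, if $50G^2\le W<\infty$, then $\P(m\delta^2>4Ws)\le me^{-s}$ for all $s>0$.
\end{enumerate}
\end{lemma}

\subsection{Main Results}\label{sub:main}

Lemma~\ref{lm:est} does not provide a computable error bar, so it does not say which batch size to use. The audits resolve this difficulty.

\begin{lemma}\label{lm:audit}
Let Assumption~\ref{as:smooth} hold and run Algorithm~\ref{alg:main} with any estimator that uses fresh samples and satisfies Assumption~\ref{as:est}. With probability at least $1-\beta$,
\[
R_T\le Cu^5\Big(1+\frac VW\Big)\Big(n_0D+T\epsilon^2+\sqrt{VDT}+V\Big).
\]
\end{lemma}

From now on Algorithm~\ref{alg:main} uses Algorithm~\ref{alg:est} as its estimator. The regret includes every query, also those in audits and in abandoned stages.

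\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and let $(b,v)$ be any pair with $v\le W/100$ for which the noise is $(b,v)$-balanced. With probability at least $1-\beta$,
\[
\frac{R_T}T\le Cu^7\Big(b^2+\sqrt{\frac{vD}T}+\frac{v+D}T+\frac{D^2}W\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold and take $W=\infty$. With probability at least $1-\beta$, the following hold.
\begin{enumerate}
\item Under \eqref{eq:sym}, $R_T/T\le Cu^7\big(\sigma\sqrt{D/T}+(\sigma^2+D)/T\big)$.
\item Under \eqref{eq:bm}, if $T\ge D/\sigma_p^2$, then $R_T/T\le Cu^7(\varrho+\varrho^2/D)$, where $\varrho=\sigma_p^2\big(\frac{D}{\sigma_p^2T}\big)^{\frac{2(p-1)}{3p-2}}$.
\end{enumerate}
\end{corollary}

\begin{remark}
The first bound has the exponent of \citet{armacki25}, and the second has the optimal exponent attained by \citet{nguyen23}. Here they come from the same run, which uses neither $p$ nor $\sigma_p$. We have not tried to reduce the power of $u$.
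\end{remark}

\begin{remark}
The horizon need not be known. Restart the method on consecutive blocks of length $2^j$, $j\ge2$, with failure probabilities $2^{-j}\beta$. The regret at time $t$ is at most the total regret of the $\mathcal O(\log t)$ blocks begun by then, so Corollary~\ref{cor} holds for all $t$ at the cost of one more logarithm.
\end{remark}

Theorem~\ref{thm:main} also applies between the two conditions.

\begin{example}\label{ex:mix}
As in \citet{armacki24}, let $P_\bx=(1-\lambda)P_1+\lambda P_2$ with $P_1$ symmetric. The components may depend on $\bx$, and we take $W=\infty$. If $\E_{P_2}\|\bz\|\le m_1$, then $R_T/T=\tO(\lambda^2m_1^2+T^{-1/2})$. Now suppose that $P_2$ has zero mean and a bounded moment of some order $p>1$, and that $P_\bx$ has a bounded moment of order $q\in[0,\min\{p,2\}]$, where $q=0$ is no condition at all. Then convergence is exact, with
\[
R_T/T=\tO\big(T^{-2(p-1)/(4p-2-q)}\big).
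\]
This is the rate for \eqref{eq:bm} when $q=p$, and it tends to the symmetric rate as $p\to\infty$. Unlike Theorem~3 of \citet{armacki24}, our result does not cover an arbitrary $P_2$.
\end{example}

The guarantees of \citet{armacki24,armacki25} have a feature that Corollary~\ref{cor} lacks: one run satisfies them for every failure probability. A finite cap restores this feature.

\begin{theorem}\label{thm:tail}
Let Assumptions~\ref{as:smooth}, \ref{as:noise} and \eqref{eq:sym} hold, and let $\max\{100\sigma^2,D\sqrt T\}\le W<\infty$. For all $s>0$,
\[
\P\Big(R_T>Cu^2\big(1+\sigma^2/D\big)\,W\,(1+s)\Big)\le2e^{-s}.
\]
\end{theorem}

If $f$ is $\mu$-strongly convex, with minimizer $\bx^\star$, no audits are needed. Put $r_0=\sqrt{2D}/\mu$, $I=\lceil(L/\mu)\log T\rceil$ and $n=\lfloor T/I\rfloor$, and use $G=2Lr_0$ in Algorithm~\ref{alg:est}. Starting from $\bx^{(1)}$, take $I$ steps $\bx\gets\Pi(\bx-\Est(\bx,n)/L)$, where $\Pi$ is the projection onto the ball of radius $r_0$ around $\bx^{(1)}$. Let $\widehat\bx$ be the last iterate.

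\begin{theorem}\label{thm:sc}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, let $f$ be $\mu$-strongly convex and let $n\ge50u$.
\begin{enumerate}
\item If the noise is $(b,v)$-balanced with $v\le W/100$, then with probability at least $1-\beta$,
$\|\widehat\bx-\bx^\star\|^2\le2r_0^2/T^2+C(b^2+uv/n)/\mu^2$.
\item Under \eqref{eq:sym}, if $50G^2\le W<\infty$, then for all $s>0$, with probability at least $1-Te^{-s}$,
$\|\widehat\bx-\bx^\star\|^2\le2r_0^2/T^2+8Ws/(\mu^2n)$.
\end{enumerate}
\end{theorem}

For $W=\infty$, the first part gives $\tO(T^{-1})$ under \eqref{eq:sym}. It gives $\tO(T^{-2(p-1)/p})$ under \eqref{eq:bm}, by taking $\tau=\sigma_pT^{1/p}$ in Example~\ref{ex:bm}.

\subsection{The Price of Exponential Tails}\label{sub:price}

A finite cap excludes the pairs $(b,v)$ with large $v$, and can thereby slow the method down under \eqref{eq:bm}. We now show that every method suffers the same loss. Fix $L,D,\sigma$, and in the strongly convex setting also $\mu\le L$. An \emph{instance} is a cost and an oracle that satisfy our assumptions with these constants. A \emph{method} is any randomized rule, for each $T$, that selects its queries and its output from the past answers. Write $\Err_T=R_T/T$ in the non-convex setting and $\Err_T=\|\widehat\bx-\bx^\star\|^2$ in the strongly convex one.

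\begin{definition}
Let $p\in(1,2)$. A pair $(\zeta,\zeta')$ is \emph{attainable} if some method has both of the following properties.
\begin{enumerate}
\item For every instance satisfying \eqref{eq:sym} there is an $A$ such that $\P(\Err_T>As\,T^{-\zeta}\log^AT)\le e^{-s}$ for all $T\ge A$ and all $s\ge1$.
\item For every $\sigma_p$ there is an $A$ such that $\P(\Err_T>A\,T^{-\zeta'}\log^AT)\le1/2$ for all $T\ge A$ and every instance satisfying \eqref{eq:bm}.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:region}
Let $p\in(1,2)$. In the non-convex setting, let $0<\zeta\le\frac12$ and $0<\zeta'\le\frac{2(p-1)}{3p-2}$. In the strongly convex setting, let $0<\zeta\le1$ and $0<\zeta'\le\frac{2(p-1)}p$. In both settings, $(\zeta,\zeta')$ is attainable if and only if
\begin{equation}\label{eq:line}
\zeta+\frac{2-p}{2(p-1)}\,\zeta'\le1 .
\end{equation}
The methods above, with $\beta=1/T$ and $W$ of order $T^{1-\zeta}$, attain all these pairs, for all $p$ simultaneously.
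\end{theorem}

\begin{remark}
In the non-convex setting, the corner $\big(\frac12,\frac{2(p-1)}{3p-2}\big)$ satisfies \eqref{eq:line} exactly when $p\ge6/5$. For smaller $p$, keeping the rate $T^{-1/2}$ with exponential tails lowers the best exponent under \eqref{eq:bm} to $\frac{p-1}{2-p}$. In the strongly convex setting, $\zeta'=\frac{2(p-1)}p$ forces $\zeta\le\zeta'$. There, a method that is optimal under \eqref{eq:bm} gains nothing from symmetry in this form of guarantee. The upper limits on $\zeta$ and $\zeta'$ in the theorem are the known rates for each condition alone, and we do not prove that they are optimal.
\end{remark}

The necessity of \eqref{eq:line} comes from a single symmetric instance. It is a one-dimensional quadratic with the power-law noise from Example~1 of \citet{armacki24}.

\begin{lemma}\label{lm:lower}
Let $1<p<q<2$. There are constants $c_0,a_0,\sigma_p>0$, an instance $\mathcal I_0$ satisfying \eqref{eq:sym}, and instances $\mathcal I_a$, $a\ge a_0$, satisfying \eqref{eq:bm} with the same $\sigma_p$, such that for every method and every $T$,
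\[
\P_{\mathcal I_0}\big(\Err_T\ge c_0a^{2-2q}\big)\ \ge\ e^{-Ta^{-q}}\,\P_{\mathcal I_a}\big(\Err_T<c_0a^{2-2q}\big).
\]
All these instances are quadratics with independent, identically distributed noise.
\end{lemma}

\begin{remark}
Suppose that $\P_{\mathcal I_0}(\Err_T>As/T)\le e^{-s}$ for all $T$ and all $s\ge1$. Fix $a\ge a_0$ with $c_0a^{2-2q}>2Aa^{-q}$ and take $s=2Ta^{-q}$. The lemma gives $\P_{\mathcal I_a}(\Err_T<c_0a^{2-2q})\le e^{-Ta^{-q}}$ for large $T$. So a method with fully sub-Gaussian behaviour on one symmetric instance is not even consistent on some unbiased instance.
\end{remark}

\begin{remark}
The proof of Lemma~\ref{lm:lower} also applies to the average of $\min\{\|\nabla f\|,\|\nabla f\|^2\}$ used by \citet{armacki24}. It does not apply to $\min_t\|\nabla f(\bx^{(t)})\|^2$. That metric does not require the method to identify a good iterate, and alternating two methods already achieves the better of their guarantees in it.
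\end{remark}

\section{Conclusion}\label{sec:conc}

Symmetry does not have to be assumed in order to be used. At a prescribed confidence level, one online method attains the rates of both branches of the heavy-tailed theory, as well as the rates in between. What has a cost is the demand for exponential tails at all confidence levels, and \eqref{eq:line} gives that cost exactly at the level of exponents. Our results concern oracle complexity, and our constants are large. The optimal logarithmic factors and the practical behaviour of the method remain open.

\appendix

\section{Introduction}

Section~\ref{app:facts} records two concentration results. Section~\ref{app:proofs} proves the statements of Section~\ref{sec:theory}, and Section~\ref{app:ex} derives Example~\ref{ex:mix}.

\section{Useful Facts}\label{app:facts}

The first fact follows from Theorems~3.5 and~3.4 of \citet{pinelis94}.

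\begin{fact}\label{f:pinelis}
Let $\bw_1,\dots,\bw_m$ be independent zero-mean random vectors in $\R^d$ and let $s>0$.
\begin{enumerate}
\item If $\|\bw_i\|\le a_i$, then $\P\big(\|\sum_i\bw_i\|^2>2s\sum_ia_i^2\big)\le2e^{-s}$.
\item If $\|\bw_i\|\le M$ and $\E\|\bw_i\|^2\le v$, then $\P\big(\|\frac1m\sum_i\bw_i\|>\sqrt{2sv/m}+\frac{2Ms}{3m}\big)\le2e^{-s}$.
\end{enumerate}
\end{fact}

\begin{fact}\label{f:chernoff}
Let $X_i\in[0,M]$ be adapted to a filtration $(\mathcal F_i)$ and let $\bar X_i=\E[X_i\mid\mathcal F_{i-1}]$. Each of the following inequalities holds for all $j$ simultaneously, with probability at least $1-e^{-s}$:
\[
\sum_{i\le j}X_i\le2\sum_{i\le j}\bar X_i+Ms,\qquad\qquad\sum_{i\le j}\bar X_i\le2\sum_{i\le j}X_i+2Ms .
\]
\end{fact}
\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\big(\sum_{i\le j}(X_i-2\bar X_i)/M\big)$ and $\exp\big(\sum_{i\le j}(\bar X_i/2-X_i)/M\big)$ are supermartingales, and Ville's inequality applies.
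\end{proof}

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lm:est}}

Write $\bth=\nabla f(\bx)$, $\bg_i=\bth+\bz_i$ and $k_m=\lceil\log_2m\rceil$. Since $m\ge50$, we have $4k_m+5\le m$. Define
\[
\bar\Psi_k=\frac1m\sum_i\Psi_{\tau_k}(\bz_i),\qquad\hat v_k=\frac1m\sum_i\|\Psi_{\tau_k}(\bz_i)\|^2,\qquad v_k=\E\hat v_k .
\]
Let $\mathcal G$ be the event that at least $4m/5$ of the $\bz_i$ have norm at most $\sigma$. Hoeffding's inequality gives $\P(\mathcal G^c)\le e^{-m/50}\le e^{-u}$.

\paragraph{Localization.}
We claim that on $\mathcal G$, for every $k$,
\begin{equation}\label{eq:loc}
\|\by_k-\bth\|\le\tfrac54\|\bar\Psi_k\|\le\sigma+\tau_k/4 .
\end{equation}
The second inequality holds because $\|\bar\Psi_k\|\le\frac45\sigma+\frac15\tau_k$. For the first, write $\by_k-\bth=r\bw$ with $r\ge0$ and $\|\bw\|=1$. A projection is monotone, so $t\mapsto\langle\Psi_{\tau_k}(\bz_i-t\bw),\bw\rangle$ is non-increasing. If $\|\bz_i\|\le\sigma$, it has slope $-1$ on $[0,\tau_k-\sigma]$. The equation defining $\by_k$ therefore gives
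\[
0=\frac1m\sum_i\langle\Psi_{\tau_k}(\bz_i-r\bw),\bw\rangle\le\|\bar\Psi_k\|-\tfrac45\min\{r,\tau_k-\sigma\}.
\]
As $\sigma+\tau_k/4<\tau_k-\sigma$, the minimum equals $r$, which proves \eqref{eq:loc}.

In particular $\|\by_0-\bth\|\le2\sigma$ on $\mathcal G$. Both balls in line 6 of Algorithm~\ref{alg:est} then contain $\bth$, so
\begin{equation}\label{eq:proj}
\delta\le\min\{\|\by_{\hat k}-\bth\|,\,4\sigma\}.
\end{equation}
Since $\|\Psi_\tau(\cdot)\|$ is $1$-Lipschitz, Minkowski's inequality also gives, on $\mathcal G$,
\begin{equation}\label{eq:omega}
\sqrt{\hat v_k}\le\omega_k\le\sqrt{\hat v_k}+4\sigma .
\end{equation}

\paragraph{First claim.}
By Facts~\ref{f:pinelis} and~\ref{f:chernoff}, with probability at least $1-(4k_m+5)e^{-u}$ the event $\mathcal G$ holds and, for all $k\le k_m$,
\[
\|\bar\Psi_k-\E\bar\Psi_k\|\le\sqrt{\frac{2uv_k}m}+\frac{4u\tau_k}{3m},\qquad v_k\le2\hat v_k+\frac{2u\tau_k^2}m,\qquad\hat v_k\le2v_k+\frac{u\tau_k^2}m .
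\]
We work on this event. The first two inequalities give $\|\bar\Psi_k-\E\bar\Psi_k\|\le2\sqrt{u\hat v_k/m}+\frac{10}3u\tau_k/m$. With \eqref{eq:loc} and \eqref{eq:omega}, this yields
\begin{equation}\label{eq:yk}
\|\by_k-\bth\|\le\tfrac54\|\E\bar\Psi_k\|+\rho_k .
\end{equation}

If $v\ge m\sigma^2$, the claim follows from \eqref{eq:proj}, so assume $v<m\sigma^2$. Let $\tau$ be the threshold in the definition of balanced noise. Put $r=\min\{\tau,\sqrt{mv/u}\}\le m\sigma$, and let $k_*\le k_m$ be the smallest $k$ with $\tau_k\ge r$.

Consider $k\ge k_*$. If $\tau_k\ge\tau$, then $\|\E\bar\Psi_k\|\le b$. Otherwise $r=\sqrt{mv/u}\le\tau_k<\tau$, and
\[
\|\Psi_\tau(\bz)-\Psi_{\tau_k}(\bz)\|=(\|\Psi_\tau(\bz)\|-\tau_k)_+\le\|\Psi_\tau(\bz)\|^2/\tau_k ,
\]
so that $\|\E\bar\Psi_k\|\le b+v/r=b+\sqrt{uv/m}$. With $b'=\frac54(b+\sqrt{uv/m})$, inequality \eqref{eq:yk} becomes
\begin{equation}\label{eq:yk2}
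\|\by_k-\bth\|\le b'+\rho_k\qquad\text{for all }k\ge k_* .
\end{equation}

Next, $\tau_{k_*}\le\max\{4\sigma,2r\}$. This implies $v_{k_*}\le\max\{16\sigma^2,4v\}\le16v$ and $\tau_{k_*}^2\le4mv/u$. Hence $\hat v_{k_*}\le36v$, and \eqref{eq:omega} gives $\omega_{k_*}\le10\sqrt v\le\sqrt W$. It follows that $k_*\le K$ and $\rho_{k_*}\le40\sqrt{uv/m}$.

Let $j$ be the smallest index in $[k_*,K]$ with $\rho_j\ge b'$, or $j=K$ if there is none. Since $\rho_k\le\rho_{k+1}\le2\rho_k$, we have $\rho_j\le\max\{\rho_{k_*},2b'\}$. The index $j$ passes the test in line 5. This is trivial if $j=K$, and otherwise \eqref{eq:yk2} gives $\|\by_j-\by_l\|\le2b'+\rho_j+\rho_l\le4\rho_l$ for $j\le l\le K$. Therefore $\hat k\le j$, and
\[
\|\by_{\hat k}-\bth\|\le\|\by_{\hat k}-\by_j\|+\|\by_j-\bth\|\le5\rho_j+b'\le5\rho_{k_*}+11b' .
\]
Together with \eqref{eq:proj}, this proves the first claim.

\paragraph{Second claim.}
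Under \eqref{eq:sym}, multiplying the $\bz_i$ by independent random signs does not change their joint law, and it leaves each $\hat v_k$ fixed. Since $\Psi_\tau$ is odd, the first part of Fact~\ref{f:pinelis}, applied to the signs, gives $\P(m\|\bar\Psi_k\|^2>2s\hat v_k)\le2e^{-s}$ for each $k$. On $\mathcal G$ we have $\hat v_{\hat k}\le\omega_K^2\le W$ and $\delta\le\frac54\|\bar\Psi_{\hat k}\|$. A union bound over $k$ yields
\[
\P(\{m\delta^2>4Ws\}\cap\mathcal G)\le2(k_m+1)e^{-s}.
\]
If $s\le m/50$, then $\P(\mathcal G^c)\le e^{-s}$ and the claim follows. If $s>m/50$, the event in question is empty, because $m\delta^2\le4mG^2\le4Wm/50$ always holds. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first prove two auxiliary lemmas, then Lemma~\ref{lm:audit}, the theorem and Corollary~\ref{cor}. Smoothness gives $\|\nabla f(\bx^{(1)})\|^2\le2D$. If $n_0>T$, then $R_T\le2n_0D$, and the bounds of Lemma~\ref{lm:audit} and of Theorems~\ref{thm:main} and~\ref{thm:tail} are immediate. We therefore assume $n_0\le T$.

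For the analysis, we let the visit that contains the $T$-th query run to its end, which can only increase the regret. Every stage has $n\le2T$ and every visit uses at most $2T$ queries, so there are at most $3T$ queries in all. Put $J=\log_2T\le u$. There are at most $J$ stages and at most $J$ batches in a visit.

For a visit to $\bx$, write $\gamma=\|\nabla f(\bx)\|$ and $\delta_N=\|\bh_N-\nabla f(\bx)\|$. A batch of size $N$ has regret $N\gamma^2$. Let $R^{\rm base}$ be the total regret of the base batches. Let $\cE_n$ be the sum of $N\delta_N^2$ over all batches drawn in the stage with base size $n$.

\begin{lemma}\label{lm:stage}
In the stage with base size $n$, the following hold.
\begin{enumerate}
\item Every visit has $\gamma\le G$.
\item The base batches have total regret at most $2nD+\cE_n$.
\item The stage is abandoned only if $\cE_n>nD$.
\end{enumerate}
\end{lemma}
\begin{proof}
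At most $T/n$ steps of the stage precede any visit, and they satisfy $\sum\|\bh_n\|^2\le12D$. By smoothness and the Cauchy-Schwarz inequality, $\gamma\le\sqrt{2D}+\sqrt{12DT/n}\le G$.

Smoothness also gives $f(\bx-\bh_n/L)\le f(\bx)-\gamma^2/(2L)+\delta_n^2/(2L)$, whether or not the step is taken. Summing over the visits of the stage gives $\sum\gamma^2\le2D+\sum\delta_n^2$, which proves the second claim.

It follows that the base batches add at most $\sum(2n\gamma^2+2n\delta_n^2)\le4nD+4\sum n\delta_n^2$ to $S$. An audit batch adds at most $2N\delta_N^2+4(N/2)\delta_{N/2}^2$. Hence $S\le4nD+8\cE_n$, and $S>12nD$ forces $\cE_n>nD$.
\end{proof}

\begin{lemma}\label{lm:cost}
Fix $M,s>0$. With probability at least $1-e^{-s}$, the audit batches whose own regret is at most $M$ have total regret at most $2JR^{\rm base}+2Ms$.
\end{lemma}
\begin{proof}
Let $X_i$ be the regret of such batches in the $i$-th visit. The sizes double, so $X_i\le2M$. A batch of size $N$ is drawn with conditional probability at most $n/N$, so $\bar X_i\le Jn\gamma^2$. Now apply Fact~\ref{f:chernoff}.
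\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:audit}]
We may generate each visit in two steps. First we draw the estimates $\bh_N$ for $N=n$ and for all $N=2^jn\le T$, from independent samples. Then we toss the coins, which determine the estimates that the method actually uses. Call a visit \emph{accurate} if all its estimates, used or not, satisfy $\delta_N^2\le\epsilon^2+V/N$. There are at most $T$ visits. By Assumption~\ref{as:est} and the first part of Lemma~\ref{lm:stage}, the event $\mathcal A$ that all of them are accurate has probability at least $1-2T^2e^{-u}$.

\emph{Step 1: the batch size stays bounded.}
A stage that is followed by another one uses at most $T$ queries and at most $T/n$ batches. On $\mathcal A$, Lemma~\ref{lm:stage} then gives $nD<\cE_n\le T\epsilon^2+VT/n$, and hence $nD\le T\epsilon^2+\sqrt{VDT}$. Thus on $\mathcal A$ every stage satisfies
\begin{equation}\label{eq:B}
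nD\le B\triangleq n_0D+2T\epsilon^2+2\sqrt{VDT},\qquad\text{and}\qquad\sum_{\text{stages}}nD\le2B .
\end{equation}

Call a visit \emph{small} if $\gamma^2\le16(\epsilon^2+V/T)$, and \emph{large} otherwise. The small visits have total regret at most $48(T\epsilon^2+V)$.

\emph{Step 2: large gradients raise the counter.}
Fix a stage, and call a visit \emph{final} if it is the last one of that stage. The non-final visits add at most $12nD$ to $S$ in total. For a large, accurate visit, let $N'$ be the smallest of $n,2n,4n,\dots$ with $N'\gamma^2\ge8V$. Either $N'=n$, or $N'<16V/\gamma^2<T$. In both cases $\bh_{N'}$ is defined, and $\delta_{N'}^2\le\gamma^2/16+\gamma^2/8$. Hence
\[
\|\bh_{N'}\|\ge\gamma/2 .
\]
If $N'=n$, then $n\gamma^2\le4n\|\bh_n\|^2$. So the non-final visits of this kind have base regret at most $48nD$.

Call a large, accurate visit \emph{hidden} if $N'>n$. For such a visit, let $N''$ be the first $N\in\{n,2n,\dots,N'\}$ at which $N=N'$ or $N\|\bh_N\|^2>\kappa$. Then
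\[
\|\bh_{N''}\|^2\ge\min\{\gamma^2/4,\ \kappa/N'\}\ge\eta\gamma^2,\qquad\text{where }\eta\triangleq\min\Big\{\frac14,\frac\kappa{16V}\Big\}.
\]
With the convention $\bh_{n/2}=0$, the vector $\bh_{N''}$ is a sum of at most $J$ increments $\bh_N-\bh_{N/2}$. So there is a first size $N_*\le N''$ with $\|\bh_{N_*}-\bh_{N_*/2}\|^2\ge\eta\gamma^2/J^2$. This size is determined before the coins of the visit are tossed. Define
\[
X=\frac{N_*\eta\gamma^2}{J^2}\cdot\mathbf 1\{\text{the first }\log_2(N_*/n)\text{ coins of the visit show heads}\},
\]
and set $X=0$ for every visit that is not a hidden visit of this stage. We use three properties of $X$ at a hidden visit.
\begin{itemize}
\item It is bounded: $X\le N'\eta\gamma^2\le16V\eta\le\kappa\le nD$.
\item Given the past and the estimates of the visit, its mean is $n\eta\gamma^2/J^2$.
\item If the visit is not final, it adds at least $X$ to $S$. Indeed, $S\le12nD$ throughout the visit, every size $N<N_*$ has $N\|\bh_N\|^2\le\kappa$, and $N_*\le T$. So the batch of size $N_*$ is used whenever the required coins show heads.
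\end{itemize}
The non-final visits form an initial segment of the stage. By the second inequality of Fact~\ref{f:chernoff}, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:hidden}
\sum_{\text{hidden, non-final}}n\gamma^2\le\frac{J^2}\eta(24+2u)\,nD\le Cu^3\Big(nD+V+\frac VW\,nD\Big).
\end{equation}
The last step uses $1/\eta\le4+16V/\kappa$ and $nD/\kappa\le1+nD/W$.

\emph{Step 3: the base regret.}
If the final visit of a stage is its only visit, it has $n\gamma^2\le2nD$. Otherwise let $\gamma_-$ be the gradient norm at the preceding visit. The step in between has $\|\bh_n\|^2\le12D$, so $n\gamma^2\le2n\gamma_-^2+24nD$. Thus the base regret of a stage is at most $24nD$ plus three times that of its non-final visits. We sum over the at most $J$ stages, using \eqref{eq:B} and \eqref{eq:hidden}. On $\mathcal A$, and outside an event of probability $Je^{-u}$, we obtain
\[
R^{\rm base}\le Cu^4(1+V/W)(B+V).
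\]

\emph{Step 4: the audit regret.}
An audit batch of size $2N$ is drawn only if $N\|\bh_N\|^2\le\kappa$. On $\mathcal A$, at a large visit, this gives
\[
N\gamma^2\le2\kappa+2N\epsilon^2+2V\le2B+2V+N\gamma^2/8 ,
\]
so the batch has regret $2N\gamma^2\le6(B+V)$. We apply Lemma~\ref{lm:cost} with $M=6(B+V)$ and $s=u$, and add the small visits:
\[
R_T\le(2J+1)R^{\rm base}+12u(B+V)+48(T\epsilon^2+V)\le Cu^5(1+V/W)(B+V).
\]
The total failure probability is at most $(2T^2+J+1)e^{-u}\le4T^2e^{-u}\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lm:est}, Assumption~\ref{as:est} holds with $\epsilon^2=Cb^2$ and $V=Cuv$. Since $v\le W/100$, we have $1+V/W\le Cu$. By \eqref{eq:param}, $n_0D\le C(uD+D^2T/W)$. Substituting into Lemma~\ref{lm:audit} gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first part follows from Example~\ref{ex:sym}. For the second, take $\tau=\sigma_p(\sigma_p^2T/D)^{1/(3p-2)}\ge\sigma_p$ in Example~\ref{ex:bm}. Then $b^2=\sqrt{vD/T}=\varrho$, $v/T=\varrho^2/D$ and $D/T\le\varrho$.
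\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}

Let $\cE=\sum_n\cE_n$. We first bound the regret in terms of $\cE$. By Lemma~\ref{lm:stage}, the last stage has $nD\le n_0D+2\cE$, and therefore
\[
R^{\rm base}\le\sum_{\text{stages}}(2nD+\cE_n)\le4n_0D+9\cE .
\]
Consider an audit batch of size $2N$ with regret $2N\gamma^2>8W$. It was drawn after observing $\|\bh_N\|^2\le W/N<\gamma^2/4$. So $\delta_N>\gamma/2$, and the regret of the batch is less than $8N\delta_N^2$. Such batches contribute at most $8\cE$. We apply Lemma~\ref{lm:cost} with $M=8W$ to the others. With probability at least $1-e^{-s}$,
\begin{equation}\label{eq:RE}
R_T\le(2J+1)(4n_0D+9\cE)+8\cE+16Ws .
\end{equation}

It remains to bound $\cE$. The choice of $n_0$ ensures $W\ge50G^2$, so both parts of Lemma~\ref{lm:est} apply to each batch, conditionally on the past. By Example~\ref{ex:sym}, a batch of size $N$ has $N\delta_N^2\le V_0\triangleq Cu\sigma^2$, except with probability $Ne^{-u}$. Put $Y=(N\delta_N^2-V_0)_+/(16W)$. For $y>0$,
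\[
\P(Y>y\mid\text{past})\le N\min\{e^{-u},e^{-4y}\}\le Ne^{-u/2-2y}.
\]
Integrating against $e^y$ gives $\E[e^Y\mid\text{past}]\le1+Ne^{-u/2}$. Hence $\exp\sum(Y-Ne^{-u/2})$, summed over successive batches, is a supermartingale. The batch sizes add up to at most $3T$, and $3Te^{-u/2}\le1$. So $\sum Y\le1+s$ with probability at least $1-e^{-s}$. There are at most $3T/n_0\le W/D$ batches, and we conclude that
\[
\cE\le V_0W/D+16W(1+s).
\]
Finally, $W\ge D\sqrt T$ implies $n_0D\le CuW$. Substituting both bounds into \eqref{eq:RE} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sc}}

Strong convexity gives $\|\bx^{(1)}-\bx^\star\|\le\|\nabla f(\bx^{(1)})\|/\mu\le r_0$. So the ball contains $\bx^\star$, and $\|\nabla f\|\le2Lr_0=G$ on it. The map $\bx\mapsto\bx-\nabla f(\bx)/L$ is a $(1-\mu/L)$-contraction that fixes $\bx^\star$, and $\Pi$ is non-expansive. If $\delta_{\max}$ is the largest error among the $I$ estimates, then
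\[
\|\widehat\bx-\bx^\star\|\le(1-\mu/L)^Ir_0+\delta_{\max}/\mu\le r_0/T+\delta_{\max}/\mu .
\]
Both claims follow from Lemma~\ref{lm:est} and a union bound, since $In\le T$. \qed

\subsection{Proof of Theorem~\ref{thm:region}}

\begin{proof}[Proof of Lemma~\ref{lm:lower}]
We work in dimension one, with $x^{(1)}=0$. Let $P$ have density $\frac q2(1+|z|)^{-q-1}$, and let $Q_a$ be $P$ conditioned on $\{z\ge-a\}$. Put $\lambda=P(z<-a)=\frac12(1+a)^{-q}$. By symmetry of $P$, the mean of $Q_a$ is
\[
\epsilon_a=\frac{\E_P[z\mathbf 1\{z>a\}]}{1-\lambda}\ge a\lambda\ge\frac{a^{1-q}}8\qquad(a\ge1),
\]
and $\epsilon_a\to0$ as $a\to\infty$. With $c=\sigma/11$, define
\begin{align*}
\mathcal I_0:&\quad f(x)=\tfrac L2x^2, &&\text{noise }cz,\ z\sim P;\\
\mathcal I_a:&\quad f(x)=\tfrac L2(x+c\epsilon_a/L)^2, &&\text{noise }c(z-\epsilon_a),\ z\sim Q_a .
\end{align*}
Choose $a_0\ge10$ so that $\epsilon_a\le1$ and $c^2\epsilon_a^2\le2D$ for $a\ge a_0$. Then Assumption~\ref{as:smooth} holds. Assumption~\ref{as:noise} holds because $Q_a(|z|>10)\le P(|z|>10)\le1/11$. The noise of $\mathcal I_a$ has zero mean. Its $p$-th moment is bounded uniformly in $a$, because $Q_a\le2P$ and $p<q$.

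In both instances the oracle answers a query $x$ with $Lx+cz$. The queries and the output are therefore the same functions of $z_1,\dots,z_T$ and of the internal randomness of the method. Since $Q_a\le(1-\lambda)^{-1}P\le e^{a^{-q}}P$, every event $\mathcal H$ defined by the queries and the output satisfies
\begin{equation}\label{eq:com}
\P_{\mathcal I_a}(\mathcal H)\le e^{Ta^{-q}}\,\P_{\mathcal I_0}(\mathcal H).
\end{equation}

In the non-convex setting, let $\mathcal H$ be the event that at least half of the queries have $|Lx^{(t)}|\ge c\epsilon_a/2$. On $\mathcal I_0$, this event implies $\Err_T\ge c^2\epsilon_a^2/8$. On $\mathcal I_a$, where $f'(x)=Lx+c\epsilon_a$, its complement implies the same bound. So \eqref{eq:com} proves the claim with $c_0=c^2/512$. In the strongly convex setting, the same argument applies with $\mathcal H=\{|L\widehat x|\ge c\epsilon_a/2\}$ and $c_0=c^2/(256L^2)$.
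\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
\emph{Necessity.} Suppose that $(\zeta,\zeta')$ is attainable and violates \eqref{eq:line}. In both settings $\zeta'\le2(p-1)/p$. Take $\vartheta>0$ slightly below $\zeta'/(2(p-1))$, and then $q\in(p,2)$ slightly above $p$, so that
\[
2(q-1)\vartheta<\zeta',\qquad q\vartheta<1,\qquad(2-q)\vartheta>1-\zeta .
\]
Apply Lemma~\ref{lm:lower} with $a=T^\vartheta$, and write $r_T=c_0T^{-2(q-1)\vartheta}$ and $s_T=T^{1-q\vartheta}$. By the first inequality and the guarantee under \eqref{eq:bm}, $\P_{\mathcal I_a}(\Err_T<r_T)\ge1/2$ for large $T$. Hence
\[
\P_{\mathcal I_0}(\Err_T\ge r_T)\ge\tfrac12e^{-s_T}.
\]
By the third inequality, $2As_TT^{-\zeta}\log^AT<r_T$ for large $T$. The guarantee under \eqref{eq:sym}, with $s=2s_T$, then bounds the same probability by $e^{-2s_T}$. This is a contradiction, because $s_T\to\infty$ by the second inequality.

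\emph{Sufficiency, non-convex costs.} Take $\beta=1/T$ and $W=\max\{100\sigma^2,DT^{1-\zeta}\}\ge D\sqrt T$. Theorem~\ref{thm:tail} gives the required bound under \eqref{eq:sym}. Under \eqref{eq:bm}, use Example~\ref{ex:bm} with
\begin{equation}\label{eq:tau}
\tau=\sigma_p\min\Big\{T^{1/(3p-2)},\ \big(W/(100\sigma_p^2)\big)^{1/(2-p)}\Big\},
\end{equation}
which is at least $\sigma_p$ for large $T$. Then $v\le W/100$, $v=\mathcal O(T^{(2-p)/(3p-2)})$ and $D^2/W\le D/\sqrt T$. Theorem~\ref{thm:main} gives, with probability at least $1-1/T$,
\[
\Err_T=\tO\Big(T^{-\frac{2(p-1)}{3p-2}}+T^{-\frac{2(1-\zeta)(p-1)}{2-p}}\Big).
\]
By \eqref{eq:line} and the upper limit on $\zeta'$, this is $\tO(T^{-\zeta'})$.

\emph{Sufficiency, strongly convex costs.} Here \eqref{eq:line} forces $\zeta<1$. Take $\beta=1/T$ and $W=\max\{100\sigma^2,50G^2\}\,T^{1-\zeta}$, with $G=2Lr_0$. The second part of Theorem~\ref{thm:sc}, with $s+\log T$ in place of $s$, gives the bound under \eqref{eq:sym}. Under \eqref{eq:bm}, replace $T^{1/(3p-2)}$ by $T^{1/p}$ in \eqref{eq:tau}. The first part of Theorem~\ref{thm:sc} gives
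\[
\Err_T=\tO\Big(T^{-\frac{2(p-1)}p}+T^{-\frac{2(1-\zeta)(p-1)}{2-p}}\Big)=\tO(T^{-\zeta'}).
\]
In both settings $p$ and $\sigma_p$ enter only the analysis, and not the method.
\end{proof}

\section{Derivation for Example~\ref{ex:mix}}\label{app:ex}

Since $P_1$ is symmetric, $\E\Psi_r(\bz)=\lambda\,\E_{P_2}\Psi_r(\bz)$ for every $r$. In the first case the noise is thus $(\lambda m_1,\sigma^2)$-balanced, with $\tau=\sigma$. In the second case, the inequalities of Example~\ref{ex:bm} give $b=\mathcal O(\tau^{1-p})$ and $v=\mathcal O(\tau^{2-q})$ for $\tau\ge1$. With $\tau=T^{1/(4p-2-q)}$, both $b^2$ and $\sqrt{v/T}$ are $\mathcal O(T^{-2(p-1)/(4p-2-q)})$. In each case the claim follows from Theorem~\ref{thm:main}.

\end{document}
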